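# When Do Relative Distances on a Graph Factorize into Absolute Positions?

Claude

*Autonomous unpublished manuscript*

## Abstract

A state space model is efficient on sequences because its kernel, a function of relative distance, splits into absolute positions whose dimension does not depend on the sequence length. Graph State Space Convolution (GSSC) carries this principle over to graphs. We ask on which graphs the principle holds with a dimension independent of the number of nodes $n$, allowing arbitrary positional encodings.

One factorized kernel does little. It can be an injective function of the shortest-path distance only on graphs glued from boundedly many paths. Even to rank nodes by distance, it needs dimension $\Omega(n^{1/4})$ on some graphs of treewidth two. A quotient of two kernels does much more. We show that every graph of treewidth $k$, with any positive edge lengths, has positions $(z_u,t_u)\in\mathbb R^{2k+2}\times\mathbb R$ such that a multiple of $\log\big((t_u-t_v)/\omega(z_u,z_v)\big)$ gives all distances to any prescribed accuracy. Here $\omega$ is the standard symplectic form. The dimension depends on neither $n$ nor the accuracy, and every semialgebraic decoder needs at least $k$ coordinates. Finally, a minor-closed class admits a decoder of bounded dimension if and only if its treewidth is bounded.

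## 1 Introduction

State space models (SSMs) mix the tokens of a sequence with the kernel $\bar A^{i-j}$ (Gu et al., 2022). Huang, Miao and Li (2024) trace the merits of this kernel to the identity $\bar A^{i-j}=\bar A^i\bar A^{-j}$, which turns a relative distance into a product of absolute positions. Their model, GSSC, imitates the identity on graphs with inner products of $d$-dimensional Laplacian positional encodings. They list shortest-path distance, PageRank and resistance distance among the quantities such kernels should express.

Every kernel factorizes when $d=n$. The sequence identity is useful because $d$ stays fixed as $n$ grows, and the linear running time of GSSC depends on the same condition. This raises a question that comes before the choice of eigenvectors: **on which graphs can positions of fixed dimension carry the distances at all?**

Trees are a known case, by the hyperbolic embedding of Sarkar (2011). For treewidth $k\ge2$, the representations we know of give up either accuracy or independence of $n$. Exact distance labels store $O(k\log n)$ numbers per node (Gavoille et al., 2004). Tree covers remove the dependence on $n$, but have distortion $1+\varepsilon$ and use $2^{(k/\varepsilon)^{O(k)}}$ trees (Chang et al., 2023).

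In this work we answer the question for three increasingly permissive meanings of factorization:

- **One kernel.** If a rank-$d$ kernel is an injective function of distance, the graph has at most $2^{O(d^3\log(d+1))}$ nodes of degree other than two. If the kernel only has to rank nodes by distance, rank three suffices on trees, but treewidth two can require rank $\Omega(n^{1/4})$.
- **Two kernels.** Our main result is that on treewidth $k$, a kernel of rank $2k+2$ divided by a kernel of rank two recovers all shortest-path distances to any accuracy. It uses $2k+3$ numbers per node. The construction also covers PageRank and resistance distance, and the resulting convolution takes a near-linear number of arithmetic operations.
- **Any decoder.** Further kernels and ReLU readouts cannot bring the dimension below $k$, and cannot handle any minor-closed class of unbounded treewidth. These bounds hold even with infinite numerical precision.

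## 2 Preliminaries

**Graphs and Distances.** Graphs $G=(V,E)$ are finite, simple, undirected and connected, with $n\ge2$ nodes. Edges have length one unless the graph is called *weighted*, in which case the lengths are arbitrary positive reals. We write $\mathrm{spd}$ for the shortest-path distance, $\boldsymbol A$ for the adjacency matrix and $\boldsymbol D$ for the degree matrix.

**Treewidth.** A tree decomposition is a tree $T$ with a bag $B_s\subseteq V$ at each vertex $s$. Every edge lies in a bag, and the bags containing any given node form a nonempty subtree. The treewidth is the least possible value of $\max_s|B_s|-1$. Each bag $B_s$ separates the nodes outside it that occur in different components of $T-s$.

**Factorizable Kernels.** A kernel $K\in\mathbb R^{V\times V}$ has rank at most $d$ exactly when $K(u,v)=\langle a_u,b_v\rangle$ for some $a_u,b_v\in\mathbb R^d$. Its convolution is then
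$$h_u=\sum_vK(u,v)x_v=\Big\langle a_u,\sum_vb_vx_v\Big\rangle .$$
Each channel of GSSC has this form, plus a *self-term* that changes only the diagonal of $K$. We place no restriction on how the positions are obtained.

**Notation.** We write $[N]=\{1,\dots,N\}$, and $\|\cdot\|$ is the Euclidean or operator norm. The symplectic form on $\mathbb R^r\times\mathbb R^r$ is
$$\omega\big((q,p),(q',p')\big)=\langle q,p'\rangle-\langle p,q'\rangle .$$

## 3 Absolute Positions for Graph Distances

All proofs are in Appendix A.

### 3.1 From One Kernel to Two

The literal analogue of $\bar A^{i-j}$ is a low-rank kernel $f(\mathrm{spd}(u,v))$. Paths have one, since $(i-j)^2$ has rank at most three. So do cycles, where $\cos(2\pi\,\mathrm{spd}/n)$ has rank two. Every other example is assembled from boundedly many paths.

**Proposition 3.1.** *Suppose $f(0)\notin\{f(1),f(2)\}$ and the matrix $f(\mathrm{spd}(u,v))$ has rank $d$. Then $G$ has maximum degree at most $(d+1)^2$, and at most $(d^3+2)(d+1)^{2d^3+2}$ nodes of degree other than two.*

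The second bound must be at least exponential, because $d-2\,\mathrm{spd}$ has rank $d$ on the hypercube with $2^d$ nodes.

A weaker demand is that closer nodes receive larger weights. Say that $K$ **ranks by distance** if
$$\mathrm{spd}(u,v)<\mathrm{spd}(u,w)\ \Longrightarrow\ K(u,v)>K(u,w).$$
Every tree has such a kernel of rank at most three. After scaling, a tree embeds in the hyperbolic plane with distortion arbitrarily close to one (Sarkar, 2011), and $-\cosh$ of the hyperbolic distance is a bilinear form on $\mathbb R^3$. This does not extend to the next treewidth.

**Proposition 3.2.** *For every $d\ge1$ there is a graph of treewidth two with $O(d^4)$ nodes on which no kernel of rank at most $d$ ranks by distance, even after an arbitrary self-term is added.*

**Quotient Kernels.** To get past this obstruction, we return to the sequence identity. Run a linear recurrence down a tree decomposition, with invertible transitions. The transport from a bag to one of its descendants then factors through the root, just as $\bar A^{i-j}=\bar A^i\bar A^{-j}$ does.

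One term remains unfactored: a symmetric matrix attached to the lowest common ancestor of $u$ and $v$. We recover it as a *slope* $(Y_u-Y_v)/(t_u-t_v)$, where $Y_u$ and $t_u$ are weighted sums along the path from the root. Contributions from above the ancestor cancel, and those from below it are negligible. This leads to
$$\kappa(u,v)=\frac{\omega(z_u,z_v)}{t_u-t_v},\qquad u\ne v.\tag{1}$$
The numerator and the denominator are both factorizable kernels, and the denominator has rank two.

**Proposition 3.3.** *Let $G$ have treewidth at most $k$. Let $\boldsymbol M$ be symmetric positive definite, with $\boldsymbol M_{uv}=0$ for distinct nonadjacent $u,v$. For every $\eta>0$ there are $z_u\in\mathbb R^{2k+2}$ and distinct $t_u\in\mathbb R$ such that*
$$|\kappa(u,v)-(\boldsymbol M^{-1})_{uv}|\le\eta\qquad\text{for all }u\ne v.$$

The dimension does not depend on $\eta$. We may therefore resolve exponentially small entries, which is where the shortest paths are encoded.

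**Proposition 3.4 (Main result).** *Let $G$ be a weighted graph of treewidth at most $k$. For every $\varepsilon>0$ there are $\beta>0$, vectors $z_u\in\mathbb R^{2k+2}$ and distinct $t_u\in\mathbb R$ such that, for all $u\ne v$, we have $\kappa(u,v)>0$ and*
$$\left|\,\mathrm{spd}(u,v)-\frac1\beta\log\frac{t_u-t_v}{\omega(z_u,z_v)}\right|\le\varepsilon .$$

**Remark 3.1.** For integer lengths and $\varepsilon<1/2$, rounding gives every distance exactly. For arbitrary lengths and small enough $\varepsilon$, the quotient orders all pairs of distinct nodes by distance. By Proposition 3.2, a single kernel of bounded rank cannot do this for any $k\ge2$. Two kernels are thus necessary and sufficient.

### 3.2 Extensions and Discussions

**PageRank and Resistance Distance.** For $0<a<1$, take $\boldsymbol M=\boldsymbol D-a\boldsymbol A$ in Proposition 3.3. The personalized PageRank matrix is $(1-a)\boldsymbol M^{-1}\boldsymbol D$.

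For resistance distance, take $\boldsymbol M=\boldsymbol D-\boldsymbol A+e_oe_o^\top$ for any node $o$. The resistance between $u$ and $v$ is $(\boldsymbol M^{-1})_{uu}+(\boldsymbol M^{-1})_{vv}-2(\boldsymbol M^{-1})_{uv}$. Each case needs one more coordinate, holding the degree or the diagonal entry.

**Computing the Convolution.** The quotient keeps the pool-then-read structure of GSSC:
$$h_u=\omega\Big(z_u,\sum_{v\ne u}\frac{z_vx_v}{t_u-t_v}\Big)+(\boldsymbol M^{-1})_{uu}\,x_u.\tag{2}$$
Evaluating the inner sum for all $u$ is Trummer's problem, which takes $O(n\log^2n)$ arithmetic operations per coordinate (Gerasoulis et al., 1987). So Eq. (2) costs $O(kn\log^2n)$ operations and uses only the numbers stored at the nodes.

**Numerical Precision.** Suppose the diagonal entries of $\boldsymbol M^{-1}$ are at most one and $\eta\le1/2$. If $z_u$ is allowed dimension $6k+6$, then $O(\log^2n\cdot\log(\eta^{-1}\log n))$ bits per coordinate suffice in Proposition 3.3 (Appendix A.3). For shortest paths, $\log(1/\eta)$ is proportional to $\beta$ times the diameter. Hyperbolic embeddings of trees also need precision that grows with the diameter (Sala et al., 2018).

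**Permutation Equivariance.** Each output of Eq. (2) is within $\eta\|x\|_1$ of the corresponding entry of $\boldsymbol M^{-1}x$. For the PageRank and shortest-path choices of $\boldsymbol M$, that map is exactly equivariant. The two kernels in Eq. (1) are not separately equivariant, and they cannot be.

**Proposition 3.5.** *For every odd $n\ge5$ there is an $n$-node tree with the following property. If a family of kernels is invariant under its automorphisms, and their values at $(u,v)$ determine $\mathrm{spd}(u,v)$, then one of them has an off-diagonal block of rank at least $(n-3)/2$.*

In particular, whenever the kernels of a GSSC layer are equivariant, they need $d\ge(n-3)/2$ eigenvectors to determine distances on this tree. Proposition 3.4 uses five coordinates.

### 3.3 Optimality

A lower bound must restrict the decoder, since a single real number can store a whole graph.

A **decoder** of dimension $d$ and complexity $c$, for positive integers $c,d$, is a Boolean combination $\Psi(w,w',\theta)$ of at most $2^c$ polynomial inequalities of degree at most $2^c$ in $w,w',\theta\in\mathbb R^d$. It **decodes** $G$ if there are $w_u,\theta_\rho\in\mathbb R^d$ such that
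$$\mathrm{spd}(u,v)\le\rho\iff\Psi(w_u,w_v,\theta_\rho)\qquad\text{for all }u,v\in V,\ \rho\ge0 .$$
For example, feed any number of bilinear forms in $w_u,w_v$ to a ReLU network with $R\ge1$ units, and threshold its output. Enumerating activation patterns shows that this is a decoder of complexity $O(R)$.

**Proposition 3.6.**

1. *One decoder of dimension $2k+3$ and complexity $2$ decodes all weighted graphs of treewidth at most $k$.*
2. *A decoder for all unweighted graphs of treewidth at most $k$ has $d\ge k$, whatever its complexity.*
3. *A decoder for all planar graphs with at most $n$ nodes has $cd=\Omega(n^{1/3})$. For weighted planar graphs $cd=\Omega(\sqrt n)$, and this is tight.*
4. *The connected graphs of a minor-closed class have a common decoder if and only if the class has bounded treewidth. This holds with or without weights.*

## 4 Related Works

**Representations of Graph Distances.** The closest result is that of Sarkar (2011), which gives fixed dimension and arbitrary accuracy for trees. Proposition 3.4 obtains both properties for every bounded treewidth. Proposition 3.2 shows that this is impossible in any space of fixed dimension whose distance is a monotone function of one bilinear form, including Euclidean, spherical and hyperbolic space.

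Relative to Gavoille et al. (2004), we remove the factor $\log n$ from the number of coordinates, though we use more bits. Relative to Chang et al. (2023), the dimension falls from $2^{(k/\varepsilon)^{O(k)}}$ to $2k+3$. A factor $\log n$ also appears in the constant-distortion $\ell_\infty$ embeddings of Filtser et al. (2024), and in the separator recursion by which Gokhale et al. (2026) represent reachability with inner products.

**State Space Models and Structured Matrices.** Dao and Gu (2024) identify sequence SSMs with semiseparable matrices, and Govindarajan et al. (2024) study the tree analogue of such matrices. The first step of our construction, which writes a Gaussian Markov field as a recurrence on a tree, is the multiscale modeling idea of Luettgen et al. (1993).

Eq. (1) is a Cauchy-like matrix, known in analysis as an integrable kernel (Its et al., 1990). Cauchy-like matrices are commonly approximated by hierarchical ones, with a rank that grows with the accuracy (Pan, 2015). We go in the opposite direction at fixed rank. Recovering shortest paths from the logarithm of a walk generating function is standard; see Chebotarev (2012).

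**Rank Lower Bounds.** Godsil (1988) bounds the diameter and degree of a distance-regular graph in terms of an eigenvalue multiplicity. Dratman et al. (2022) show that only finitely many graphs have a distance matrix of given rank. Proposition 3.1 is a finiteness theorem of the same kind, for general $f$ and with no regularity assumption.

Proposition 3.2 uses the trace bound for perturbed identity matrices (Alon, 2009). The lower bounds in Proposition 3.6 count sign patterns, as in Alon et al. (1985). The planar gadget is a variant of the weighted grids of Gavoille et al. (2004) and Abboud and Dahlgaard (2016).

## 5 Conclusion and Limitations

We studied when graph distances split into positions of fixed dimension. The literal SSM identity confines the graph to boundedly many paths, and a single ranking kernel already fails at treewidth two. A quotient of two kernels works for every bounded treewidth, and no decoder works on any other minor-closed class.

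The work is theoretical. Our positions are built from a tree decomposition and need high precision, and we do not show that they can be learned. Eq. (2) is not a faster linear solver, since sparse elimination already takes linear time on these graphs. Two gaps remain: between $k$ and $2k+3$ coordinates, and between $n^{1/3}$ and $\sqrt n$ for unweighted planar graphs.

## A Deferred Proofs

### A.1 Proof of Proposition 3.1

Put $K=f(\mathrm{spd})$. We use the fact that the rank of an entrywise product is at most the product of the ranks.

**Degree.** Distinct neighbors of a node are at distance one or two. On these neighbors, the matrix with entries $(K(u,v)-f(1))(K(u,v)-f(2))$ is therefore a nonzero multiple of the identity. Its rank is at most $(d+1)^2$, which bounds the maximum degree $\Delta$.

**Branching along a shortest path.** Let $x_0,\dots,x_\ell$ be a shortest path, and let $I$ be the set of $0<i<\ell$ with $\deg x_i\ge3$. The path is induced, so each such $x_i$ has a neighbor $y_i$ off the path. For $t\ge i$ put
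$$o_i(t)=\mathrm{spd}(y_i,x_t)-(t-i).$$
By the triangle inequality, $o_i$ takes values in $\{-1,0,1\}$ and is nonincreasing. For $e\in\{-1,0,1\}$ define an $I\times I$ matrix of rank at most $d$ by
$$Z^e_{ij}=K(y_i,x_{j-e})-K(x_{i-e},x_{j-e}).$$
Its diagonal entries are nonzero, because $\mathrm{spd}(y_i,x_{i-e})\in\{1,2\}$.

Let $i<j$ be in $I$. The map $e\mapsto o_i(j-e)$ is a nondecreasing map of $\{-1,0,1\}$ to itself, so it has a fixed point $e$. For this $e$,
$$\mathrm{spd}(y_i,x_{j-e})=j-i=\mathrm{spd}(x_{i-e},x_{j-e}),$$
and hence $Z^e_{ij}=0$. The entrywise product of the three matrices is thus triangular with nonzero diagonal. This gives $|I|\le d^3$.

**Counting.** Take a breadth-first spanning tree. Each root-to-leaf path is a shortest path, so it has at most $d^3+1$ nodes with two or more children. The tree therefore has at most $\Delta^{d^3+1}$ leaves. The root-to-leaf paths cover $V$, and each has at most $d^3+2$ nodes whose degree in $G$ is not two. ∎

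### A.2 Proof of Proposition 3.2

Put $\epsilon=(2d)^{-1/2}$. We use the following fact twice.

> $(*)$ A $2d\times2d$ matrix $Z$ with nonzero diagonal and $|Z_{ij}|\le\epsilon|Z_{ii}|$ for all $j\ne i$ has rank greater than $d$.

To see this, scale the rows so that the diagonal entries equal one. Then $\operatorname{tr}Z=2d$ and $\|Z\|_F^2<4d$. The trace is at most the sum of the singular values, so Cauchy–Schwarz gives $\operatorname{rank}Z\ge(\operatorname{tr}Z)^2/\|Z\|_F^2>d$.

**The graph.** Let $m=8d+2$ and $\alpha=(2d+1)m$. Start with two hubs $o,o'$, and add the following.

- For each $i\in[2d]$, add a set $U_i$ of $4d$ *queries*. Join each to $o$ by a path of length $\alpha$, and to $o'$ by a path of length $3\alpha-2mi>\alpha$.
- For each $j\in[2d]$, add a node $y_j$. Join it to $o$ by a path of length $2\alpha-mj$, and to $o'$ by a path of length $mj$.
- Attach a pendant path of length $\alpha$ to every query.
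- Attach a pendant path $o=w_0,w_1,\dots,w_{2\alpha}$ to $o$.

This is a subdivision of some $K_{2,q}$ with pendant paths, so its treewidth is two. It has $O(d^2\alpha)=O(d^4)$ nodes.

For distinct queries $u,u'$ we have $\mathrm{spd}(u,o)=\alpha$ and $\mathrm{spd}(u,u')=2\alpha$. Also $\mathrm{spd}(o,o')=2\alpha$. Call $\mathrm{spd}(u,v)-\alpha$ the *level* of $v$ for the query $u$. We need the levels of three kinds of nodes.

- The node $w_c$ has level $c$ for every query.
- For $\alpha<c<2\alpha$, let $v_{u,c}$ be the node at distance $c-\alpha$ from $u$ on its pendant path. It has negative level for $u$, and level $c$ for every other query.
- For $u\in U_i$, the node $y_j$ has level $p_i-m|i-j|>0$, where $p_i=2\alpha-mi$. Indeed, the two paths through a single hub have lengths $3\alpha-mj$ and $3\alpha-2mi+mj$. A path through both hubs has length at least $3\alpha$.

Suppose $K$ has rank at most $d$ and ranks by distance after a self-term is added. No diagonal entry is used below, so the self-term plays no role. Put
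$$F_u(v)=K(u,o)-K(u,v),\qquad g_u(c)=F_u(w_c).$$
A strictly higher level gives a strictly larger $F_u$. In particular, $g_u$ is strictly increasing and $g_u(0)=0$.

**Most rows grow geometrically at each level.** For $\alpha<c<2\alpha$, call a query $u$ *slow at $c$* if $g_u(c+1)\le(1+\epsilon)g_u(c-1)$. On the queries slow at $c$, consider
$$Z_{uu'}=K(u,v_{u',c})-K(u,w_{c-1})=g_u(c-1)-F_u(v_{u',c}).$$
This matrix has rank at most $d$, and $Z_{uu}>g_u(c-1)>0$. For $u'\ne u$, the value $F_u(v_{u',c})$ lies between $g_u(c-1)$ and $g_u(c+1)$, so $|Z_{uu'}|\le\epsilon g_u(c-1)$. By $(*)$, fewer than $2d$ queries are slow at $c$.

**Geometric growth forces high rank.** Fix $i$, and consider the $4d$ levels $p_i-2,p_i-4,\dots,p_i-8d$. All lie strictly between $\alpha$ and $2\alpha$. Averaging over the $4d$ queries in $U_i$ gives a query $u_i$ that is slow at fewer than $2d$ of these levels. Hence
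$$g_{u_i}(p_i-1)\ge(1+\epsilon)^{2d}\,g_{u_i}(p_i-m+1)\ge\epsilon^{-1}g_{u_i}(p_i-m+1),$$
where we used $2d\epsilon=1/\epsilon$.

The $2d\times2d$ matrix $F_{u_i}(y_j)$ has rank at most $d$. Its $i$-th diagonal entry exceeds $g_{u_i}(p_i-1)$. The other entries of row $i$ lie between $0$ and $g_{u_i}(p_i-m+1)$. This contradicts $(*)$. ∎

### A.3 Proof of Proposition 3.3

Put $K=\boldsymbol M^{-1}$ and $r=k+1$. Multiplying every $z_u$ by $\sqrt\lambda$ multiplies $\kappa$ by $\lambda$. We may therefore assume $K_{uu}\le1$ for all $u$, and $\eta\le1$.

Take a rooted tree decomposition $T$ with bags of size at most $r$. By duplicating bags and adding leaves, we arrange that every vertex of $T$ has at most two children, and that each $u\in V$ has its own leaf $\ell(u)$ with bag $\{u\}$. Let $H$ be the depth of $T$.

**Step 1: a recurrence on the tree.** Let $\xi\sim\mathcal N(0,K)$. For each $s\in T$, choose an $L^2$-orthonormal basis of the span of $\{\xi_u:u\in B_s\}$. Pad it with fresh independent standard Gaussians to obtain a vector $y_s\in\mathbb R^r$ with identity covariance. At the leaves $\ell(u)$, make the choice so that
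$$\xi_u=\sigma_u\,e_1^\top y_{\ell(u)},\qquad\sigma_u=\sqrt{K_{uu}}\le1 .$$

The bag $B_s$ separates the nodes outside it that occur in different components of $T-s$. So $\boldsymbol M$ has no entries between those groups, and the Gaussian density conditioned on $\xi|_{B_s}$ factors over them. Each padding variable belongs to only one state. Consequently, **given $y_s$, the states in different components of $T-s$ are independent.**

For $s$ with parent $\pi(s)$, put $\bar A_s=\mathbb E[y_sy_{\pi(s)}^\top]$. Both vectors have identity covariance, so
$$\|\bar A_s\|\le1,\qquad\mathbb E[y_s\mid y_{\pi(s)}]=\bar A_sy_{\pi(s)} .$$
For a descending path $s=s_0,s_1,\dots,s_j=s'$, write $\bar A_{s'\leftarrow s}=\bar A_{s_j}\cdots\bar A_{s_1}$. Conditional independence and the tower property give $\mathbb E[y_{s'}\mid y_s]=\bar A_{s'\leftarrow s}\,y_s$.

Let $u\ne v$, and let $s$ be the lowest common ancestor of $\ell(u)$ and $\ell(v)$. Conditioning on $y_s$ gives
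$$K_{uv}=\sigma_u\sigma_v\,e_1^\top\bar A_{\ell(u)\leftarrow s}\,\bar A_{\ell(v)\leftarrow s}^\top\,e_1.\tag{3}$$

**Step 2: factoring through the root.** Let $\gamma=\eta/(6H)$. In each $\bar A_s$, raise all singular values below $\gamma$ to $\gamma$. Each matrix moves by at most $\gamma$, keeps norm at most one, and becomes invertible. Let $K'_{uv}$ be the right side of Eq. (3) for the new matrices. There are at most $2H$ factors, so
$$|K'_{uv}-K_{uv}|\le2H\gamma=\eta/3 .$$

For the new matrices put $\Phi_s=\bar A_{s\leftarrow\mathrm{root}}$, so that $\bar A_{s'\leftarrow s}=\Phi_{s'}\Phi_s^{-1}$. Define
$$p_u=\sigma_u\Phi_{\ell(u)}^\top e_1,\qquad S_s=\Phi_s^{-1}\Phi_s^{-\top}.$$
Then $K'_{uv}=p_u^\top S_sp_v$. Moreover, $\|p_u\|\le1$, each $S_s$ is symmetric, and $\|S_s\|\le\mu:=\gamma^{-2H}$.

**Step 3: the ancestor as a slope.** At each vertex of $T$ with two children, call one of them the right child. Let $R(u)$ be the set of such vertices whose right subtree contains $\ell(u)$. With $\delta=\eta/(30\mu)<1/5$, define
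$$t_u=\sum_{s\in R(u)}\delta^{\operatorname{depth}(s)},\qquad Y_u=\sum_{s\in R(u)}\delta^{\operatorname{depth}(s)}S_s,\qquad z_u=(Y_up_u,\ p_u)\in\mathbb R^{2r}.$$
Since $Y_u$ is symmetric,
$$\omega(z_u,z_v)=p_u^\top(Y_u-Y_v)p_v .$$

Let the lowest common ancestor $s$ of $\ell(u)$ and $\ell(v)$ have depth $j$. The symmetric difference of $R(u)$ and $R(v)$ contains $s$. Its other members are deeper than $s$, with at most two at each depth. Their weights sum to at most
$$\frac{2\delta^{j+1}}{1-\delta}\le\tfrac52\,\delta^{j+1}\le\tfrac12\,\delta^j .$$
Thus $|t_u-t_v|\ge\delta^j/2>0$. In $Y_u-Y_v-(t_u-t_v)S_s$, the term of $s$ cancels, and each other member $s'$ contributes $\pm\delta^{\operatorname{depth}(s')}(S_{s'}-S_s)$. Therefore
$$\left\|\frac{Y_u-Y_v}{t_u-t_v}-S_s\right\|\le\frac{2\mu\cdot\frac52\delta^{j+1}}{\delta^j/2}=10\mu\delta=\frac\eta3 .$$
It follows that $|\kappa(u,v)-K'_{uv}|\le\eta/3$, and so $|\kappa(u,v)-K_{uv}|\le2\eta/3$. ∎

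**The precision bound of Section 3.2.** All coordinates have absolute value at most $2\mu$, all denominators have absolute value at least $\delta^H/2$, and $|\kappa|\le2$. Rounding each coordinate to within $\zeta\le\delta^H/8$ therefore changes $\kappa$ by $O(r\mu\zeta\delta^{-H})$. This is at most $\eta/3$ with $O(H^2\log(H/\eta)+\log r)$ bits per coordinate.

A graph of treewidth $k$ has a binary tree decomposition of depth $O(\log n)$ with bags of size at most $3k+3$ (Bodlaender, 1988). Attaching the leaves $\ell(u)$ through balanced trees of duplicated bags keeps $H=O(\log n)$. Taking $r=3k+3$ gives the stated bound.

### A.4 Proof of Proposition 3.4

Let $\boldsymbol W_\beta$ have entry $e^{-\beta\,\mathrm{length}(uv)}$ on each edge $uv$, and zero elsewhere. Choose $\beta_0>0$ so that all row sums of $\boldsymbol W_{\beta_0}$ are at most $1/2$. For $\beta\ge\beta_0$, the matrix $\boldsymbol M=\boldsymbol I-\boldsymbol W_\beta$ is positive definite, and
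$$(\boldsymbol M^{-1})_{uv}=\sum_{\text{walks }P\text{ from }u\text{ to }v}e^{-\beta\,\mathrm{length}(P)} .$$
At $\beta=\beta_0$ this sum is at most two. Every walk has length at least $\mathrm{spd}(u,v)$, and some walk attains it. Hence
$$e^{-\beta\,\mathrm{spd}(u,v)}\le(\boldsymbol M^{-1})_{uv}\le2e^{-(\beta-\beta_0)\,\mathrm{spd}(u,v)} .$$

Apply Proposition 3.3 with $\eta=\frac12e^{-\beta\operatorname{diam}G}$. For $u\ne v$ we get
$$\tfrac12e^{-\beta\,\mathrm{spd}(u,v)}\le\kappa(u,v)\le3e^{-(\beta-\beta_0)\,\mathrm{spd}(u,v)} .$$
So $\kappa(u,v)>0$, and
$$\big|\mathrm{spd}(u,v)+\beta^{-1}\log\kappa(u,v)\big|\le\frac{\beta_0\operatorname{diam}G+\log3}{\beta}.$$
This is at most $\varepsilon$ for large $\beta$. ∎

### A.5 Proof of Proposition 3.5

Let $q=(n-1)/2$. Take a center $o$ with legs $o,u_i,v_i$ for $i\in[q]$. Every permutation of the legs is an automorphism. For an invariant kernel, the block $(K(u_i,v_j))_{i,j}$ therefore equals $a\boldsymbol I+b\boldsymbol 1\boldsymbol 1^\top$.

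We have $\mathrm{spd}(u_i,v_i)=1$, while $\mathrm{spd}(u_i,v_j)=3$ for $i\ne j$. So some kernel in the family has $a\ne0$. Its block has rank at least $q-1=(n-3)/2$. ∎

### A.6 Proof of Proposition 3.6

We use Warren's theorem in the following form (Warren, 1968; Goldberg and Jerrum, 1995). For $m\ge P$, any $m$ real polynomials of degree at most $D$ in $P$ variables realize at most $(8eDm/P)^P$ sign patterns in $\{-,0,+\}^m$.

**Part 1.** Apply Proposition 3.4 with $\varepsilon$ less than half the smallest gap between distinct distances. For each $\rho\ge0$ there is then a real $\theta_\rho$ such that, for $u\ne v$, we have $\mathrm{spd}(u,v)\le\rho$ exactly when $\kappa(u,v)\ge\theta_\rho$. This is the cubic inequality
$$\omega(z_u,z_v)(t_u-t_v)\ge\theta_\rho\,(t_u-t_v)^2 ,$$
which also holds when $u=v$. Take $w_u=(z_u,t_u)$, and pad $\theta_\rho$ with zeros.

**Part 2.** Let $L$ be large and $N=L^2$. Replace each edge of $K_{k,N}$ by a path whose length lies in $\{L,\dots,2L-1\}$. Deleting $k-1$ nodes of the smaller side leaves a forest, so the treewidth is at most $k$. Each replacement path is a shortest path, since any other route between its ends has length at least $3L$.

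The $L^{kN}$ choices of lengths thus give distinct answers to the $kNL$ questions "is $\mathrm{spd}(u,v)\le\rho$?". Here $u,v$ are original nodes on opposite sides, and $\rho\in\{L,\dots,2L-1\}$. The answers are determined by the signs of $2^ckNL$ fixed polynomials in $P=(N+k+L)d$ variables. Since $P\ge N$, Warren's theorem gives
$$L^{kN}\le(8e\,4^ckL)^{(N+k+L)d}.$$
Take logarithms, divide by $N\log L$, and let $L\to\infty$. This yields $k\le d$.

**Part 3.** Fix $X\in\{0,1\}^{N\times N}$, and put $X_{i0}=0$. Take the grid on the nodes $(i,j)$ with $1\le i\le N$ and $0\le j\le N$. Give every edge between consecutive rows length $N+1$. Give the edge from $(i,j-1)$ to $(i,j)$ length
$$2i+X_{ij}-X_{i,j-1}\in[2i-1,\,2i+1].$$
For fixed $j$, these lengths are nondecreasing in $i$.

Let $i,j\in[N]$, and consider a path from $(i,0)$ to $(N,j)$ whose smallest row index is $i-m$. It uses at least $N-i+2m$ edges between rows. It also crosses each of the first $j$ column gaps, at no less than the cost in row $i-m$. Its length is therefore at least
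$$(N+1)(N-i)+2ij+2m(N+1-j)+X_{i-m,j}.$$
This expression is smallest at $m=0$. That value is attained by following row $i$ and then column $j$.

Attach a leaf $u_i$ to $(i,0)$ by an edge of length $(N+1)i+i^2$, and a leaf $v_j$ to $(N,j)$ by an edge of length $j^2$. Then
$$\mathrm{spd}(u_i,v_j)=N(N+1)+(i+j)^2+X_{ij}.$$
This weighted planar graph has $O(N^2)$ nodes. Subdividing it into unit edges gives an unweighted planar graph with $O(N^3)$ nodes.

A decoder for all these graphs recovers $X$ from the positions of $2N$ nodes and the parameters of $2N-1$ radii. That is, $X$ is determined by the signs of $2^cN^2$ fixed polynomials in at most $4Nd$ variables. Put $y=N/(4d)$. If $y\ge1$, Warren's theorem gives $2^{N^2}\le(8e\,4^cy)^{4Nd}$, or equivalently
$$y\le\log_2(8e)+2c+\log_2y .$$
Since $\log_2y\le y/2+0.1$, it follows that $y\le14c$. So in every case $cd\ge N/56$, which proves both lower bounds.

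Planar graphs have treewidth $O(\sqrt n)$, so Part 1 shows that the weighted bound is tight.

**Part 4.** If the treewidth is bounded, Part 1 applies. Graphs that exclude a fixed planar minor have bounded treewidth (Robertson and Seymour, 1986). A minor-closed class of unbounded treewidth therefore contains every planar graph, and by Part 3 it has no common decoder. ∎
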